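\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumerate}
\usepackage{hyperref}

\newcommand{\One}{\mathbf{1}}
\newcommand{\Two}{\mathbf{2}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Ctx}{\mathsf{Ctx}}
\newcommand{\Set}{\mathsf{Set}}
\newcommand{\Lens}{\mathsf{Lens}}
\newcommand{\Reg}{\mathsf{G}_{\mathsf{Reg}}}
\newcommand{\Solv}{\mathsf{G}_{\mathsf{Solv}}}
\newcommand{\then}{\mathbin{\fatsemi}}
\newcommand{\lift}[1]{\langle #1\rangle}
\newcommand{\Pb}{\overline{P}}
\newcommand{\Cb}{\overline{C}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}

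\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Compositional Game Theory with Correlated Strategies:\\
A Monoidal Category and an Existence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We construct a symmetric monoidal category of open games in which
the components of a game need not randomise independently. A closed diagram of
finite utility-maximising decisions has exactly the correlated equilibria of
its normal form, and the independent ones are its mixed Nash equilibria. This
answers a question of Ghani, Kupke, Lambert and Nordvall Forsberg, and avoids a
failure of the category axioms that we exhibit for their probabilistic open
games. We then prove that existence of equilibria is compositional for
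\emph{regular} games, i.e.\ those with finitely many strategies, affine
coutility, and a closed convex equilibrium set that depends on utilities only
through their conditional expectations. The regular games that have an
equilibrium in every environment made of such decisions and affine lenses form
a symmetric monoidal subcategory, which we characterise exactly.
\end{abstract}

\section{Introduction}

Open games~\cite{GHWZ} are fragments of games that can be joined in sequence and
in parallel, so that the equilibria of the whole are determined by the parts.
Ghani, Kupke, Lambert and Nordvall Forsberg~\cite{GKLN} added mixed strategies
while keeping play and coutility deterministic. Their main theorem states that
the resulting probabilistic open games form a symmetric monoidal category. Both
of their compositions admit only independent strategies, and they ask whether
Aumann's correlated equilibria~\cite{Aumann} can be captured too. Later work has
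given Bayesian open games (Bolt, Hedges and Zahn~\cite{BHZ}), a modular
construction of many categories of games (Atkey et al.~\cite{Atkey}), and an
account of agency (Capucci et al.~\cite{CGHR}). A particular correlation device
can be drawn into a Bayesian open game as a chance move. As far as we know,
however, no category of open games has been given in which the diagram of a game
itself yields its correlated equilibria. We also know of no result that derives
the existence of equilibria for a composite open game from their existence for
its parts. The closest is the extension of Nash's theorem to simultaneous games
of quantifiers by Hedges~\cite{Hedges}.

We address both points by letting an equilibrium be a \emph{joint} distribution
of a strategy, a state and a utility function. Some change to the definitions
of~\cite{GKLN} is needed: as printed they violate the identity law, and no
sequential composition that treats payoffs in the usual way makes them a monoidal
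category (Proposition~\ref{prop:nogo}). Our main results are as follows.
\begin{enumerate}[(1)]
\item The new games form a symmetric monoidal category, with no independence
  condition in either composition. The distribution monad can be replaced by any
  functor on $\Set$ (Theorem~\ref{thm:smc}).
\item A closed diagram of lenses and finite utility-maximising decisions has
  exactly the correlated equilibria of its normal form (Theorem~\ref{thm:ce}).
  Imposing independence gives a corrected form of the theorem of~\cite{GKLN}
  (Proposition~\ref{prop:mixed}).
\item Call a game \emph{solvable} if it has an equilibrium whenever it is closed
  off with such decisions and affine lenses. Among regular games
  (Definition~\ref{def:regular}), solvability is preserved by both compositions,
  can be tested on two-player zero-sum environments, and is equivalent to an
  intrinsic condition (Theorem~\ref{thm:exist}). The solvable games thus form the
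  largest monoidal category of regular games that contains the decisions and
  affine lenses and in which every closed game has an equilibrium.
\end{enumerate}
The first two results are short once the definitions are in place, and the proof
of (1) separates lenses from equilibria in the manner of~\cite{Atkey}. Most of
the work is in (3). It covers games with no independent equilibrium
(Example~\ref{ex:beyond}), and it fails if either convexity or the condition on
expectations is dropped (Examples~\ref{ex:R3} and~\ref{ex:R1}).

\section{Open Games with Pure and Mixed Strategies}

We use the description of open games by lenses~\cite{GHWZ}. A \emph{lens}
$l:(X,S)\to(Y,R)$ between pairs of sets consists of a play function $P:X\to Y$
and a coutility function $C:X\times R\to S$. The composite $l\then l'$ has play
function $P'\circ P$ and coutility $(x,r)\mapsto C(x,C'(Px,r))$, and the tensor
$l\otimes l'$ acts componentwise on cartesian products. This gives a symmetric
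monoidal category $\Lens$ with unit $I=(\One,\One)$; see e.g.~\cite[\S2]{BHZ}.
A utility function $k:Y\to R$ is the same as a lens $(Y,R)\to I$.

We write $lx=P(x)$ and $l^*k=\lambda x.\,C(x,k(lx))$. For
$k:Y\times Y'\to R\times R'$ we put $k[-,y']=\pi_1k(-,y')$ and
$k[y,-]=\pi_2k(y,-)$. Directly from the definitions,
\begin{gather}
  (l\then l')x=l'(lx),\qquad (l\then l')^*k=l^*({l'}^*k),\label{eq:seq}\\
  \big((l\otimes l')^*k\big)(x,x')=
  \Big(\big(l^*k[-,l'x']\big)(x),\ \big({l'}^*k[lx,-]\big)(x')\Big),\label{eq:par}
\end{gather}
where square brackets bind more tightly than $l^*$.

An \emph{arena} $\G:(X,S)\to(Y,R)$ is a set $\Sigma_\G$ of strategies together
with a lens $(X,S)\to(Y,R)$ for each $\sigma\in\Sigma_\G$, which we also denote
by $\sigma$. Its set of \emph{contexts} is $\Ctx_\G=X\times R^Y$. The arenas
$\G\otimes\HH$ and $\G\then\HH$ have strategies
$(\sigma,\tau)\in\Sigma_\G\times\Sigma_\HH$, with lenses $\sigma\otimes\tau$ and
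$\sigma\then\tau$. Every kind of game below is an arena with some equilibrium
data, and games that differ by a structure-preserving bijection of strategies are
identified. A game $I\to I$ is \emph{closed}. In a \emph{pure} open game the
equilibrium data is a subset of $\Sigma_\G$ for each context.

Let $\D$ be the monad of finitely supported probability distributions. We write
$\eta(x)$ for a point distribution and $\ell(\phi_1,\dots,\phi_n)$ for an
independent product. We also write $\Two=\{0,1\}$, $\upsilon$ for the uniform
distribution on $\Two$, and $[p]\in\{0,1\}$ for the truth value of a statement $p$.

A \emph{probabilistic open game}~\cite{GKLN} is an arena, with $R$ and $S$
algebras for $\D$, together with a set $E_\G(x,k)\subseteq\D\Sigma_\G$ for each
context. The equilibria of $\G\otimes\G'$ at $((x,x'),k)$ are the
$\ell(\phi,\phi')$ with
\[
  \phi\in E_\G\big(x,\Ex_{\sigma'\sim\phi'}\,k[-,\sigma'x']\big),\qquad
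  \phi'\in E_{\G'}\big(x',\Ex_{\sigma\sim\phi}\,k[\sigma x,-]\big).
\]
Unfolding the Kleisli predicate lifting of~\cite{GKLN}, the equilibria of
$\G\then\HH$ at $(x,k)$ are the $\ell(\phi,\psi)$ with
\begin{equation}\label{eq:old}
  \phi\in E_\G\big(x,\Ex_{\tau\sim\psi}\,\tau^*k\big),\qquad
  \psi\in\sum_{y\in\supp p}p(y)\,\conv E_\HH(y,k),
\end{equation}
where $p$ is the law of $\sigma x$ for $\sigma\sim\phi$. A lens $l$ gives a game
$\lift l$ with one strategy, which is always an equilibrium, and
$\Id=\lift{\mathrm{id}}$.

\begin{prop}\label{prop:nogo}
\begin{enumerate}[(i)]
\item The composition \eqref{eq:old} violates the law $\Id\then\HH=\HH$.
\item Keep probabilistic open games, their identities and their parallel
  composition. No sequential composition satisfies the identity, associativity
  and interchange laws together with the following payoff rule: for
  $\G:(X,\One)\to(Y,R)$ and $k:Y\to R$, the game $\G\then\lift k$ has strategy
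  set $\Sigma_\G$ and equilibrium set $E_\G(x,k)$ at each state $x$.
\end{enumerate}
\end{prop}

\begin{proof}
We suppress products with $\One$. Let $\B:I\to(\Two,\R)$ have its moves as
strategies, and let its equilibria at $k$ be the distributions supported on
maximisers of $k$.

(i) By \eqref{eq:old}, $E_{\Id\then\HH}(x,k)=\conv E_\HH(x,k)$. Take
$\HH=\B\otimes\B$ and $k(y,y')=([y=y'],[y=y'])$. At $k$, the game $\HH$ has three
equilibria and $\Id\then\HH$ has infinitely many.

(ii) Let $\mathcal C:I\to(\Two,\One)$ have its moves as strategies and $\upsilon$
as its only equilibrium. For $w\in\{1,2\}$ define $k_w:\Two\times\Two\to\R$ by
$k_w(0,0)=w$, $k_w(1,1)=1$, and $k_w=0$ otherwise. The three laws give
\[
  (\mathcal C\otimes\B)\then\lift{k_w}
  =(\mathcal C\otimes\Id_I)\then\big((\Id_{(\Two,\One)}\otimes\B)\then\lift{k_w}\big).
\]
By the payoff rule, $(\Id\otimes\B)\then\lift{k_w}$ has the single equilibrium
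$\eta(x)$ at state $x$. There is only one lens $(\Two,\One)\to I$, so this game,
and hence the right-hand side, is independent of $w$. On the left, every
$\ell(\upsilon,\phi)$ is an equilibrium if $w=1$, while only
$\ell(\upsilon,\eta(0))$ is if $w=2$.
\end{proof}

The composition \eqref{eq:old} does satisfy the payoff rule. So the obstacle lies
in the data: what a player would do in each known state does not determine what
she does when the state is uncertain.

\section{Correlated Open Games}

We therefore let the context be random. We also let it be correlated with the
strategy, since the context of a component is produced by the strategies of the
other components.

\begin{definition}
Let $T:\Set\to\Set$ be a functor. A \emph{$T$-game} $\G:(X,S)\to(Y,R)$ is an arena
together with a set of \emph{equilibria}
\[
  E_\G\subseteq T(\Sigma_\G\times\Ctx_\G).
\]
For a lens $l$, the $T$-game $\lift l$ has one strategy, with lens $l$, and
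$E_{\lift l}$ is the whole of $T(\One\times\Ctx_{\lift l})$. A \emph{correlated
open game} is a $\D$-game.
\end{definition}

For the identity functor we recover pure open games. A closed game has a single
context, so the equilibria of a closed correlated game are distributions on its
strategies.

\begin{example}\label{ex:decision}
Let $Y$ be a finite nonempty set. The \emph{decision} $\A_Y:I\to(Y,\R)$ has
strategy set $Y$, and the strategy $y$ plays the move $y$. Its contexts are the
functions $k:Y\to\R$. We declare $\omega\in\D(Y\times\R^Y)$ to be an equilibrium if
\begin{equation}\label{eq:obey}
  \sum_k\omega(y,k)\big(k(y)-k(y')\big)\ge0\qquad\text{for all }y,y'\in Y.
\end{equation}
That is, each $y$ of positive probability maximises the conditional expectation
of $k$ given $y$. Summing over $y$ shows that no fixed move is a profitable
deviation:
\begin{equation}\label{eq:coarse}
  \Ex_{(y,k)\sim\omega}\big(k(y)-k(y')\big)\ge0\qquad\text{for all }y'\in Y.
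\end{equation}
The \emph{coarse decision} is the game that imposes only \eqref{eq:coarse}.
\end{example}

\section{The Symmetric Monoidal Category of Correlated Open Games}

Fix a functor $T$. Both compositions follow one recipe. We compute the strategy
and context seen by each component exactly as for pure games, and then apply $T$
to these maps.

\subsection{Parallel composition of correlated open games}

\begin{definition}\label{def:par}
For $T$-games $\G$ and $\G'$, the $T$-game $\G\otimes\G'$ has the tensor arena and
the equilibria $T(v_1)^{-1}(E_\G)\cap T(v_2)^{-1}(E_{\G'})$, where
\begin{align*}
  v_1\big((\sigma,\sigma'),(x,x'),k\big)&=(\sigma,\ x,\ k[-,\sigma'x']),\\
  v_2\big((\sigma,\sigma'),(x,x'),k\big)&=(\sigma',\ x',\ k[\sigma x,-]).
\end{align*}
\end{definition}

\begin{example}
In Aumann's version of Chicken~\cite{Aumann}, two drivers choose from $Y=\{s,d\}$
(swerve or dare), with $k(s,s)=(6,6)$, $k(s,d)=(2,7)$, $k(d,s)=(7,2)$ and
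$k(d,d)=(0,0)$. Let $\phi$ be uniform on the first three profiles. Then $\D(v_1)$
sends $\ell(\phi,\eta(k))$ to the uniform distribution on
\[
  (s,k[-,s]),\qquad(s,k[-,d]),\qquad(d,k[-,s]).
\]
Condition \eqref{eq:obey} reads $(6-7)+(2-0)\ge0$ and $7-6\ge0$. The second driver
is symmetric, so $\ell(\phi,\eta(k))$ is an equilibrium of $\A_Y\otimes\A_Y$,
although $\phi$ is not a product.
\end{example}

\subsection{Sequential composition of correlated open games}

\begin{definition}\label{def:seq}
For $T$-games $\G:(X,S)\to(Y,R)$ and $\HH:(Y,R)\to(Z,U)$, the $T$-game
$\G\then\HH$ has the composite arena and the equilibria
$T(v_1)^{-1}(E_\G)\cap T(v_2)^{-1}(E_\HH)$, where
\[
  v_1\big((\sigma,\tau),x,k\big)=(\sigma,\ x,\ \tau^*k),\qquad
  v_2\big((\sigma,\tau),x,k\big)=(\tau,\ \sigma x,\ k).
\]
\end{definition}

\begin{example}
Take $k_w$ from Proposition~\ref{prop:nogo}. The equilibria of
$(\Id_{(\Two,\One)}\otimes\A_\Two)\then\lift{k_w}$ are the distributions
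$\omega(y,x)$ of a move and a state with $w\,\omega(0,0)\ge\omega(0,1)$ and
$\omega(1,1)\ge w\,\omega(1,0)$. Thus $w$ is no longer forgotten. This player does
not observe the state. One who observes a state in a finite set $X$ is obtained by
composing $\A_{Y^X}\otimes\Id_{(X,\One)}$ with the lens that evaluates the chosen
function at the state and passes the payoff back unchanged.
\end{example}

\subsection{A symmetric monoidal category}

A \emph{diagram} $\K[\G_1,\dots,\G_n]$ is a well-typed expression built with
$\otimes$ and $\then$ from one occurrence of each $\G_i$ and any number of games
$\lift l$. We identify its strategy set with $\prod_i\Sigma_{\G_i}$, and write
$\sigma_{-i}$ for a profile with its $i$th entry removed.

\begin{lemma}\label{lem:views}
For each diagram $\K=\K[\G_1,\dots,\G_n]$ there are \emph{local context} maps
$c_i:\prod_{j\ne i}\Sigma_{\G_j}\times\Ctx_\K\to\Ctx_{\G_i}$, depending only on
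the arenas and lenses in the expression, such that
\[
  E_\K=\bigcap_{i=1}^nT(v_i)^{-1}(E_{\G_i}),\qquad\text{where}\quad
  v_i(\sigma,c)=\big(\sigma_i,\,c_i(\sigma_{-i},c)\big).
\]
The map $v_i$ is the composite of the maps in Definitions~\ref{def:par}
and~\ref{def:seq} along the path from the root of the expression to $\G_i$.
\end{lemma}

\begin{proof}
By induction on the expression. A game $\lift l$ imposes no condition, $T$
preserves identities and composites, and inverse images preserve intersections.
In each of the four basic maps, the context given to one component does not
involve the strategy of that component. Hence $c_i$ does not involve $\sigma_i$.
\end{proof}

\begin{theorem}\label{thm:smc}
For every functor $T:\Set\to\Set$, pairs of sets and $T$-games form a symmetric
monoidal category $\mathsf G_T$, and $\lift-:\Lens\to\mathsf G_T$ is a strict
symmetric monoidal functor. In particular, this holds for correlated open games.
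\end{theorem}

\begin{proof}
The four basic maps commute with lens-preserving bijections of strategies, so both
compositions respect our identification of games. We have
$\lift l\then\lift{l'}=\lift{l\then l'}$ and
$\lift l\otimes\lift{l'}=\lift{l\otimes l'}$. Take the identities, associator
$\alpha$, unitors and symmetry $\beta$ to be the images of those of $\Lens$. Their
invertibility, the coherence axioms and $\Id\otimes\Id=\Id$ are then inherited.

Each remaining axiom equates two diagrams in the same games. At every strategy
profile the two sides have the same lens, as the axiom holds in $\Lens$. By
Lemma~\ref{lem:views} it suffices to check that they have the same local contexts.

\emph{Identities and unitors.} In $\G$, $\Id\then\G$ and $\G\then\Id$, and on both
sides of the naturality square of either unitor, the local context of $\G$ at
$(x,k)$ is $(x,k)$.

\emph{Associativity.} By \eqref{eq:seq}, both bracketings of
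$\G_1\then\G_2\then\G_3$ give the local contexts
\[
  (x,\ \sigma_2^*\sigma_3^*k),\qquad(\sigma_1x,\ \sigma_3^*k),\qquad
  (\sigma_2\sigma_1x,\ k).
\]

\emph{Interchange.} Let $\sigma,\tau,\sigma',\tau'$ be strategies of
$\G,\HH,\G',\HH'$, let $((x,x'),k)$ be a context, and put
$k_1=k[-,\tau'\sigma'x']$. In $(\G\then\HH)\otimes(\G'\then\HH')$, the game
$\G\then\HH$ receives $(x,k_1)$. So $\G$ receives $(x,\tau^*k_1)$ and $\HH$
receives $(\sigma x,k_1)$. In $(\G\otimes\G')\then(\HH\otimes\HH')$, the game
$\HH\otimes\HH'$ receives $((\sigma x,\sigma'x'),k)$, so $\HH$ again receives
$(\sigma x,k_1)$. The game $\G$ receives the state $x$ and the utility function
$((\tau\otimes\tau')^*k)[-,\sigma'x']$, which is $\tau^*k_1$ by \eqref{eq:par}.
The primed games are symmetric.

\emph{Naturality of the associator.} In both
$((\G_1\otimes\G_2)\otimes\G_3)\then\alpha$ and
$\alpha\then(\G_1\otimes(\G_2\otimes\G_3))$, the game $\G_i$ receives
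$(x_i,\lambda y_i.\,\pi_ik(y_1,y_2,y_3))$, with $y_j=\sigma_jx_j$ for $j\ne i$.

\emph{Naturality of the symmetry.} Here $k:Y'\times Y\to R'\times R$. In both
$(\G\otimes\G')\then\beta$ and $\beta\then(\G'\otimes\G)$, the game $\G$ receives
$(x,k[\sigma'x',-])$ and $\G'$ receives $(x',k[-,\sigma x])$.
\end{proof}

No monad structure was used. So the theorem also applies to non-commutative
monads, including the exception monads mentioned at the end of~\cite{GKLN}. From
now on $T=\D$.

In a closed diagram $\K[\A_{Y_1},\dots,\A_{Y_n}]$, the local context of the $i$th
decision is a function $c_i(y_{-i}):Y_i\to\R$. The payoff fed back to that decision
at the profile $y$ is $u_i(y)=c_i(y_{-i})(y_i)$. We call $(Y_i,u_i)_{i\le n}$ the
\emph{normal form} of the diagram; it has one player for each decision. Every
finite game $u:\prod_iY_i\to\R^n$ is the normal form of
$(\A_{Y_1}\otimes\dots\otimes\A_{Y_n})\then\lift u$.

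\begin{theorem}\label{thm:ce}
The equilibria of a closed diagram $\K[\A_{Y_1},\dots,\A_{Y_n}]$ are exactly the
correlated equilibria of its normal form. Those of the form
$\ell(\phi_1,\dots,\phi_n)$ are exactly its mixed Nash equilibria.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:views}, $\omega\in\D(\prod_iY_i)$ is an equilibrium if and only
if the law of $(y_i,u_i(-,y_{-i}))$ satisfies \eqref{eq:obey} for each $i$. This
says that
\[
  \sum_{y_{-i}}\omega(y_i,y_{-i})\big(u_i(y_i,y_{-i})-u_i(y_i',y_{-i})\big)\ge0
  \qquad\text{for all }i,\ y_i,\ y_i',
\]
which is the definition of a correlated equilibrium. For
$\omega=\ell(\phi_1,\dots,\phi_n)$ it says that every $y_i\in\supp\phi_i$ is a best
response to $\phi_{-i}$.
\end{proof}

With coarse decisions, the same proof gives the coarse correlated equilibria of
Moulin and Vial~\cite{MV}.

\section{Solvable Regular Games Form a Symmetric Monoidal Category}

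Theorem~\ref{thm:smc} allows games with no equilibria at all. We now look for a
category in which the existence of equilibria is guaranteed.

\subsection{Regular and solvable games}

In this section, the second component of every object $(X,S)$ is a convex subset
of a real vector space. The set $X$ is arbitrary. A lens is \emph{affine} if each
$C(x,-)$ preserves convex combinations; then so does $k\mapsto l^*k$. Affine
lenses are closed under both compositions, and they include the structural lenses
and all lenses into $I$.

For $\omega,\omega'\in\D(\Sigma\times X\times R^Y)$, write $\omega\approx\omega'$
if they give $(\sigma,x)$ the same law, and give $k$ the same conditional
expectation at each $(\sigma,x)$ of positive probability.

\begin{definition}\label{def:regular}
A correlated open game $\G$ is \emph{regular} if $\Sigma_\G$ is finite and
nonempty, its lenses are affine, and
\begin{enumerate}[(R1)]
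\item $E_\G$ is convex;
\item $E_\G\cap\D(V)$ is closed in the simplex $\D(V)$ for every finite
  $V\subseteq\Sigma_\G\times\Ctx_\G$;
\item if $\omega\in E_\G$ and $\omega\approx\omega'$, then $\omega'\in E_\G$.
\end{enumerate}
\end{definition}

Decisions, coarse decisions and the games $\lift l$ for affine $l$ are regular.

\begin{lemma}\label{lem:regular}
Regular games are closed under both compositions, and so form a symmetric monoidal
category $\Reg$.
\end{lemma}

\begin{proof}
Let $v$ be one of the four maps in Definitions~\ref{def:par} and~\ref{def:seq}.
The map $\D(v)$ is affine, and for finite $V$ it sends $\D(V)$ continuously into
$\D(vV)$. This gives (R1) and (R2). For (R3), note that $v$ has the form
$(s,x,k)\mapsto(a(s,x),L_{s,x}k)$. Here $s$ is the pair of strategies, $a(s,x)$ is
the local strategy and state, and $L_{s,x}$ is affine. Suppose that $\omega$ gives
$(s,x)$ the law $p$ and has conditional expectations $\bar k_{s,x}$. Then
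$\D(v)\omega$ has marginal $\D(a)p$, and its conditional expectation at $z$ is the
$p$-weighted average of $L_{s,x}\bar k_{s,x}$ over $a^{-1}(z)$. So $\D(v)$
preserves $\approx$.
\end{proof}

\begin{definition}
A \emph{standard environment} for a correlated open game $\G$ is a closed diagram
$\K[\G,\A_{Y_1},\dots,\A_{Y_n}]$, with $n\ge0$, in which all the games $\lift l$
come from affine lenses. We call $\G$ \emph{solvable} if each of its standard
environments has an equilibrium.
\end{definition}

This definition confronts $\G$ with utility maximisers only. It does not mention
what happens when two solvable games meet each other. To control that, we need an
intrinsic condition. For $\phi\in\D\Sigma_\G$ put
\[
  \Pb(\phi,x)=\sum_\sigma\phi(\sigma)\,\eta(\sigma x)\in\D Y,\qquad
  \Cb(\phi,k)=\sum_\sigma\phi(\sigma)\,\sigma^*k\in S^X.
\]
Call $\phi$ and $\phi'$ \emph{equivalent} if $\Pb(\phi,-)=\Pb(\phi',-)$ and
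$\Cb(\phi,-)=\Cb(\phi',-)$.

\begin{definition}
A \emph{response} of $\G$ to $q\in\D(\Ctx_\G)$ is a family $(\phi_c)_{c\in\Ctx_\G}$
of pairwise equivalent elements of $\D\Sigma_\G$ such that the distribution
$(\sigma,c)\mapsto q(c)\phi_c(\sigma)$ lies in $E_\G$. The game is
\emph{responsive} if it has a response to every $q$.
\end{definition}

It is enough to give $\phi_c$ for $c\in\supp q$, as any member can be repeated
elsewhere. In words, the strategy may depend on the context, but its average
behaviour may not. This resembles the belief invariance of Forges~\cite{Forges}.
Demanding a constant family would give Blackwell's condition for approachability
of a convex set~\cite{Blackwell}, in the form used for sets of correlated profiles
by Arunachaleswaran, Collina and Schneider~\cite[Theorem~3.3]{ACS}. That condition
is strictly stronger, as Example~\ref{ex:beyond} will show.

Every $\lift l$ is responsive. So is every decision: respond to $q$ with a fixed
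maximiser of $\Ex_{k\sim q}\,k$.

\subsection{Composing responsive games}

We use Kakutani's theorem~\cite{Kakutani}: a correspondence from a nonempty compact
convex subset of a Euclidean space to itself, with closed graph and nonempty convex
values, has a fixed point. The argument follows Nash~\cite{Nash}, with families of
equivalent strategies in place of mixed strategies.

\begin{lemma}\label{lem:respseq}
If $\G:(X,S)\to(Y,R)$ and $\HH:(Y,R)\to(Z,U)$ are regular and responsive, then
$\G\then\HH$ is responsive.
\end{lemma}

\begin{proof}
Let $q\in\D(X\times U^Z)$ have support $\Theta$, and write
$\theta=(x_\theta,k_\theta)$. Let $F_1$ be the set of families
$\Phi=(\phi_\theta)_{\theta\in\Theta}$ of pairwise equivalent elements of
$\D\Sigma_\G$. Let $F_2$ be the set of families
$\Psi=(\psi_{\sigma,\theta})_{\sigma\in\Sigma_\G,\theta\in\Theta}$ of pairwise
equivalent elements of $\D\Sigma_\HH$. Each is cut out of a finite product of
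simplices by linear equations, and contains the constant families. So both are
nonempty, compact and convex. With $v_1,v_2$ as in Definition~\ref{def:seq}, put
\begin{gather*}
  \omega_{\Phi,\Psi}\big((\sigma,\tau),\theta\big)
    =q(\theta)\,\phi_\theta(\sigma)\,\psi_{\sigma,\theta}(\tau),\\
  B_1(\Psi)=\{\Phi\in F_1\mid\D(v_1)\omega_{\Phi,\Psi}\in E_\G\},\qquad
  B_2(\Phi)=\{\Psi\in F_2\mid\D(v_2)\omega_{\Phi,\Psi}\in E_\HH\}.
\end{gather*}
The distribution $\omega_{\Phi,\Psi}$ is supported in a fixed finite set, is
continuous in $(\Phi,\Psi)$, and is affine in each argument separately. So $B_1$
and $B_2$ have convex values by (R1) and closed graphs by (R2).

\emph{$B_2(\Phi)$ is nonempty.} Let $q_2$ be the law of $(\sigma x_\theta,k_\theta)$
for $\theta\sim q$ and $\sigma\sim\phi_\theta$. Choose a response $(\psi'_c)$ of
$\HH$ to $q_2$, and put $\psi_{\sigma,\theta}=\psi'_{(\sigma x_\theta,k_\theta)}$.
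Then $\D(v_2)\omega_{\Phi,\Psi}$ is the distribution
$(\tau,c)\mapsto q_2(c)\psi'_c(\tau)$, which lies in $E_\HH$.

\emph{$B_1(\Psi)$ is nonempty.} The members of $\Psi$ are equivalent, so
$\bar k_\theta=\Cb(\psi_{\sigma,\theta},k_\theta)$ does not depend on $\sigma$. Let
$q_1$ be the law of $(x_\theta,\bar k_\theta)$ for $\theta\sim q$. Choose a response
$(\phi'_c)$ of $\G$ to $q_1$, and put
$\phi_\theta=\phi'_{(x_\theta,\bar k_\theta)}$. Under $\omega_{\Phi,\Psi}$, the law
of $(\sigma,x_\theta,\bar k_\theta)$ is $(\sigma,c)\mapsto q_1(c)\phi'_c(\sigma)$,
which lies in $E_\G$. The law of $(\sigma,x_\theta,\tau^*k_\theta)$ is
$\D(v_1)\omega_{\Phi,\Psi}$. Since
$\Ex[\tau^*k_\theta\mid\sigma,\theta]=\bar k_\theta$, the two utility functions
have the same conditional expectation given $(\sigma,x_\theta)$. So the two laws
are related by $\approx$, and (R3) gives $\Phi\in B_1(\Psi)$.

Kakutani's theorem, applied to $(\Phi,\Psi)\mapsto B_1(\Psi)\times B_2(\Phi)$,
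gives $\Phi$ and $\Psi$ with $\omega_{\Phi,\Psi}\in E_{\G\then\HH}$. It remains to
see that the distributions
$\chi_\theta(\sigma,\tau)=\phi_\theta(\sigma)\psi_{\sigma,\theta}(\tau)$ are pairwise
equivalent. Fix members $\phi$ of $\Phi$ and $\psi$ of $\Psi$. For all $x\in X$ and
$k\in U^Z$, using \eqref{eq:seq} and the fact that $\sigma^*$ is affine,
\begin{align*}
  \Pb(\chi_\theta,x)
  &=\sum_\sigma\phi_\theta(\sigma)\,\Pb(\psi,\sigma x)
   =\sum_y\Pb(\phi,x)(y)\,\Pb(\psi,y),\\
  \Cb(\chi_\theta,k)
  &=\sum_\sigma\phi_\theta(\sigma)\,\sigma^*\Cb(\psi,k)
   =\Cb\big(\phi,\Cb(\psi,k)\big).
\end{align*}
Neither depends on $\theta$, so $(\chi_\theta)$ is a response to $q$.
\end{proof}

\begin{lemma}\label{lem:resppar}
If $\G$ and $\G'$ are regular and responsive, then $\G\otimes\G'$ is responsive.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:smc}, $\G\otimes\G'=(\G\otimes\Id)\then(\Id\otimes\G')$. By
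Lemmas~\ref{lem:regular} and~\ref{lem:respseq} and symmetry, it suffices to treat
$\G\otimes\Id_{(M,N)}$. There the local context of $\G$ is
$\gamma((x,m),k)=(x,k[-,m])$. Given $q$, choose a response $(\phi_c)$ of $\G$ to
$\D(\gamma)q$. Then $(\sigma,d)\mapsto q(d)\phi_{\gamma(d)}(\sigma)$ is an
equilibrium of $\G\otimes\Id$. By \eqref{eq:par}, the average play and coutility of
any $\phi$ in $\G\otimes\Id$, at $(x,m)$ and $k$, are
\[
  \ell\big(\Pb(\phi,x),\eta(m)\big)\qquad\text{and}\qquad
  \Big(\Cb(\phi,k[-,m])(x),\ \sum_y\Pb(\phi,x)(y)\,\pi_2k(y,m)\Big),
\]
where $\Pb$ and $\Cb$ are taken in $\G$. Hence distributions that are equivalent in
$\G$ are equivalent in $\G\otimes\Id$, and $(\phi_{\gamma(d)})_d$ is a response.
\end{proof}

\subsection{Testing with zero-sum environments}

For the converse, we must make utility maximisers impose a given law on the context
of $\G$ and keep the behaviour of $\G$ independent of that context. As in the
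existence proof of Hart and Schmeidler~\cite{HS}, one player chooses an outcome and
an opponent chooses a constraint to check. Here a check can only be made by running
$\G$ in another context, which would disturb the law we want to impose. We therefore
charge a small fee for checking, so that no check is made in equilibrium.

\begin{lemma}\label{lem:test}
Let $\G:(X,S)\to(Y,R)$ be regular. Suppose that every standard environment for $\G$
with two decisions, whose payoffs always sum to zero, has an equilibrium. Then $\G$
is responsive.
\end{lemma}

\begin{proof}
Let $q\in\D(\Ctx_\G)$ have support $\Theta$, and write $\theta=(x_\theta,k_\theta)$.
A \emph{feature} is a function $f:\Sigma_\G\to\R$ of the form
\[
  f(\sigma)=a\big((\sigma^*k)(x)\big)+b(\sigma x),
\]
where $(x,k)$ is a context, $a:S\to\R$ is affine and $b:Y\to\R$ is arbitrary. As
$\Ctx_\G$ is nonempty, every state and every utility function occurs in a context,
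and the constant $1$ is a feature. Affine functions separate the points of $S$, and
$b$ may be any indicator function. So two distributions that give every feature the
same expectation are equivalent. Since $\R^{\Sigma_\G}$ has finite dimension, there
is a finite set $F$ of features that contains $1$, is closed under negation, and
spans all features. Fix data $(x_f,k_f,a_f,b_f)$ for each $f\in F$.

\emph{The environment.} Let $\varepsilon>0$, $J=\{0\}\sqcup(F\times\Theta)$ and
$M=\Theta\times J$. For $m=(\theta,j)\in M$ put
\[
  (x_m,k_m,a_m,b_m)=
  \begin{cases}
    (x_\theta,\ k_\theta,\ 0,\ 0)&\text{if }j=0,\\
    (x_f,\ k_f,\ t\,a_f,\ t\,b_f-\varepsilon)
      &\text{if }j=(f,\zeta),\text{ where }t=[\theta=\zeta]-q(\zeta).
  \end{cases}
\]
Let $l:(M,\R^2)\to(X\times M,S\times\R)$ be the affine lens with play function
$m\mapsto(x_m,m)$ and coutility
\[
  \big(m,(s,r)\big)\mapsto\big(-a_m(s)-r,\ a_m(s)+r\big).
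\]
Define $\kappa:Y\times M\to R\times\R$ by $\kappa(y,m)=(k_m(y),b_m(y))$, and consider
\begin{equation}\label{eq:env}
  (\A_\Theta\otimes\A_J)\then\lift l\then(\G\otimes\Id_{(M,\R)})\then\lift\kappa .
\end{equation}
At the profile $(\theta,j,\sigma)$, the local context of $\G$ is $(x_m,k_m)$. The
payoff of $\A_J$ is
\[
  a_m\big((\sigma^*k_m)(x_m)\big)+b_m(\sigma x_m)
  =g_j(\sigma,\theta)-\varepsilon[j\ne0],
\]
where $g_0=0$ and
$g_{(f,\zeta)}(\sigma,\theta)=f(\sigma)\big([\theta=\zeta]-q(\zeta)\big)$. The payoff
of $\A_\Theta$ is the negative of this. The local context of either decision is its
payoff as a function of its own move. By hypothesis \eqref{eq:env} has an
equilibrium; let $(\theta,j,\sigma)$ be distributed according to it.

\emph{No check is made.} Apply \eqref{eq:coarse} to $\A_\Theta$ for each deviation
$\theta'$, and average over $\theta'\sim q$. The fee does not depend on $\theta'$, and
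$\sum_{\theta'}q(\theta')g_j(\sigma,\theta')=0$ for all $j$ and $\sigma$. This gives
$\Ex\,g_j(\sigma,\theta)\le0$. Applying \eqref{eq:coarse} to $\A_J$ with the
deviation $0$ gives $\Ex\,g_j(\sigma,\theta)\ge\varepsilon\Pr(j\ne0)$. Hence $j=0$
with probability one. So the payoff of $\A_J$ is $0$, the local context of $\G$ is
$\theta$, and by Lemma~\ref{lem:views} the law $\omega_\varepsilon$ of
$(\sigma,\theta)$ lies in $E_\G\cap\D(\Sigma_\G\times\Theta)$.

\emph{The response.} The deviations $(f,\zeta)$ and $(-f,\zeta)$ of $\A_J$ now give
\[
  \Big|\Ex_{\omega_\varepsilon}\,f(\sigma)\big([\theta=\zeta]-q(\zeta)\big)\Big|
  \le\varepsilon\qquad(f\in F,\ \zeta\in\Theta).
\]
By compactness and (R2), the $\omega_\varepsilon$ have a limit point
$\omega\in E_\G\cap\D(\Sigma_\G\times\Theta)$ as $\varepsilon\to0$. For $\omega$ all
these expectations vanish. Taking $f=1$ shows that $\theta$ has law $q$, so
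$\omega(\sigma,\zeta)=q(\zeta)\phi_\zeta(\sigma)$ for some distributions
$\phi_\zeta$. For general $f\in F$, dividing by $q(\zeta)$ gives
$\Ex_{\phi_\zeta}f=\Ex_\omega f$ for every $\zeta\in\Theta$. So the $\phi_\zeta$ are
pairwise equivalent, and they form a response to $q$.
\end{proof}

\subsection{The existence theorem}

\begin{theorem}\label{thm:exist}
For a regular game $\G$, the following are equivalent:
\begin{enumerate}[(a)]
\item $\G$ is solvable;
\item every standard environment for $\G$ with two decisions, whose payoffs sum to
  zero, has an equilibrium;
\item $\G$ is responsive.
\end{enumerate}
The solvable regular games form a symmetric monoidal subcategory $\Solv$ of $\Reg$.
It contains all decisions and affine lenses, and each of its closed games has an
equilibrium. Every monoidal subcategory of $\Reg$ with these two properties is
contained in $\Solv$.
\end{theorem}

\begin{proof}
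Clearly (a) implies (b), and (b) implies (c) by Lemma~\ref{lem:test}. By
Lemmas~\ref{lem:regular}, \ref{lem:respseq} and~\ref{lem:resppar}, responsive regular
games are closed under both compositions. They include the decisions and affine
lenses, and a responsive closed game has an equilibrium. So (c) implies (a), and
$\Solv$ is a symmetric monoidal subcategory with the two properties. Finally, if $\G$
lies in any monoidal subcategory with the two properties, then so does each of its
standard environments. Each of these has an equilibrium, so $\G$ is solvable.
\end{proof}

The theorem applies to games that have no equilibrium in independent strategies.

\begin{example}\label{ex:beyond}
Let $\N:I\to(\Two,\R)$ have the arena of $\A_\Two$, and let its equilibria be the
distributions under which the strategy has law $\upsilon$. This fair coin is regular
and responsive. Let $\HH:(\Two,\R)\to(\Two,\R)$ have as strategies the four functions
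$\tau:\Two\to\Two$, with play function $\tau$ and coutility $(x,r)\mapsto r$. Its
equilibria are the distributions under which, with probability one, $\tau$ is
constant if and only if $x=0$. This game is regular. The uniform distributions on the
two constants and on the two bijections are equivalent: both have
$\Pb(-,x)=\upsilon$ and $\Cb(-,k)(x)=\frac12(k(0)+k(1))$. So $\HH$ is responsive,
although no constant family is a response when both states have positive probability.

Let $\iota:\Two\to\R$ be the inclusion. The closed game $\N\then\HH\then\lift\iota$
lies in $\Solv$ and so has an equilibrium. In every equilibrium the fair coin is a
function of $\tau$, so no equilibrium is a product.
\end{example}

Neither (R3) nor (R1) can be omitted from the theorem.

\begin{example}\label{ex:R3}
Let $\N'$ have the arena of $\N$, with the equilibria $\ell(\upsilon,q)$ for
$q\in\D(\R^\Two)$. It satisfies every condition of Definition~\ref{def:regular}
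except (R3). It is also solvable. Indeed, in a standard environment, average the
payoffs of the decisions over the coin and take a mixed Nash equilibrium~\cite{Nash}
of the resulting finite game. Its product with $\upsilon$ is an equilibrium by
Lemma~\ref{lem:views}.

However, with $\HH$ as in Example~\ref{ex:beyond}, the composite $\N'\then\HH$ is not
solvable. In $\N'\then\HH\then\lift\iota$ the local context of $\N'$ is
$\tau^*\iota=\iota\circ\tau$. So the fair coin would have to be both independent of
$\tau$ and a function of $\tau$.
\end{example}

\begin{example}\label{ex:R1}
For a closed set $\Gamma\subseteq[0,1]^2$, let $\G_\Gamma:I\to(\Two,[0,1])$ have its
moves as strategies, and let $\omega$ be an equilibrium if
$(\Ex_\omega\sigma,\Ex_\omega k(0))\in\Gamma$. All conditions of
Definition~\ref{def:regular} hold except possibly (R1).

If $\Gamma$ meets the graph of every affine map $h:[0,1]\to[0,1]$, then $\G_\Gamma$ is
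solvable. To see this, take a standard environment. For $i\in\Two$, let $\omega_i$ fix
$\sigma=i$ and let the decisions play a mixed Nash equilibrium given that choice. Every
mixture $(1-p)\omega_0+p\omega_1$ satisfies the conditions of the decisions. Along these
mixtures $\Ex\sigma=p$ and $\Ex k(0)$ is affine in $p$, so one of them satisfies the
condition of $\G_\Gamma$ as well.

Now consider the following subsets of $[0,1]^2$:
\begin{align*}
  \Gamma&=\big(\{\tfrac13\}\times[0,\tfrac23]\big)\cup
          \big(\{\tfrac23\}\times[\tfrac13,1]\big),\\
  \Gamma'&=\{(0,p):|p-\tfrac13|\ge\tfrac1{12}\}\cup
           \{(1,p):|p-\tfrac23|\ge\tfrac1{12}\}\cup
           \{(\tfrac12,p):|p-\tfrac12|\le\tfrac1{12}\}.
\end{align*}
A graph missing $\Gamma$ would have slope below $-1$, which is impossible. A graph
missing the first two parts of $\Gamma'$ meets the third. So $\G_\Gamma$ and
$\G_{\Gamma'}$ are solvable. Close $\G_\Gamma\otimes\G_{\Gamma'}$ with the utility
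function $(y,y')\mapsto(y',y)$. An equilibrium with $p=\Ex\sigma$ and $t=\Ex\sigma'$
needs $(p,t)\in\Gamma$ and $(t,p)\in\Gamma'$. The second condition forces
$t\in\{0,1,\frac12\}$. The first then gives $p=\frac13$, $p=\frac23$ or
$|p-\frac12|=\frac16$ respectively, and each contradicts the second. So
$\G_\Gamma\otimes\G_{\Gamma'}$ is not solvable.
\end{example}

\section{Relating mixed and correlated games}

We first restore independence. A \emph{mixed open game} is an arena with a set
$E_\G\subseteq\D\Sigma_\G\times\D(\Ctx_\G)$, and $\lift l$ accepts every pair. Let
$c_1,c_2$ be the local context maps of either composition of $\G_1$ and $\G_2$. The
equilibria of the composite are the pairs $(\ell(\phi_1,\phi_2),q)$ with
\[
  \big(\phi_1,\D(c_1)\ell(\phi_2,q)\big)\in E_{\G_1},\qquad
  \big(\phi_2,\D(c_2)\ell(\phi_1,q)\big)\in E_{\G_2}.
\]
A probabilistic open game with $X=\One$ gives a mixed game, in which $(\phi,q)$ is an
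equilibrium if $\phi\in E_\G(*,\Ex_{k\sim q}\,k)$. Taking expectations in the display
shows that this preserves parallel composition. A correlated game $\G$ gives a mixed
game $\G^\circ$, in which $(\phi,q)$ is an equilibrium if $\ell(\phi,q)\in E_\G$.

\begin{prop}\label{prop:mixed}
Mixed open games form a symmetric monoidal category. For correlated games $\G_i$, the
equilibria of $\K[\G_1^\circ,\dots,\G_n^\circ]$ are the pairs
$(\ell(\phi_1,\dots,\phi_n),q)$ such that $\ell(\phi_1,\dots,\phi_n,q)$ is an
equilibrium of $\K[\G_1,\dots,\G_n]$. In particular, a closed diagram of games
$\A_{Y_i}^\circ$ has exactly the mixed Nash equilibria of its normal form.
\end{prop}

\begin{proof}
Independent products are natural, associative and symmetric. So by induction on the
expression, the equilibria of a diagram of mixed games are the pairs
$(\ell(\phi_1,\dots,\phi_n),q)$ such that, for each $i$, the pair
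$(\phi_i,\D(c_i)\ell(\phi_{-i},q))$ is an equilibrium of the $i$th game. Here the $c_i$
are the maps of Lemma~\ref{lem:views}. The proof of Theorem~\ref{thm:smc} shows that the
two sides of each axiom have the same $c_i$, so it applies unchanged. The second claim
follows from
\[
  \D(v_i)\,\ell(\phi_1,\dots,\phi_n,q)=\ell\big(\phi_i,\D(c_i)\ell(\phi_{-i},q)\big),
\]
and the third from Theorem~\ref{thm:ce}.
\end{proof}

This is a corrected form of the main theorem of~\cite{GKLN}. Symmetric monoidal
categories with independent randomisation are also constructed in~\cite{BHZ}
and~\cite[Example~37]{Atkey}, and we claim no novelty for their existence.
Proposition~\ref{prop:nogo} concerns only the definitions printed in~\cite{GKLN}.

Finally, condition \eqref{eq:obey} cannot be strengthened inside $\Solv$. The next
statement is an analogue for open games of the minimality of the no-swap-regret
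menu~\cite[Lemma~3.8]{ACS}. Brandl~\cite{Brandl} uses similar hypotheses in his
axiomatisation of correlated equilibrium for normal-form games.

\begin{prop}\label{prop:least}
Let $\B$ be a solvable regular game with the arena of $\A_Y$. Suppose that whenever
$\ell(\phi,\eta(k))\in E_\B$, the distribution $\phi$ is supported on maximisers of $k$.
Then $E_{\A_Y}\subseteq E_\B$.
\end{prop}

\begin{proof}
Let $y$ maximise $k$, and for $0<\varepsilon\le1$ put
$k_\varepsilon(y')=k(y')+\varepsilon[y'=y]$. By Theorem~\ref{thm:exist}, $\B$ has a
response to $\eta(k_\varepsilon)$. As $y$ is the only maximiser of $k_\varepsilon$, we
get $\eta(y,k_\varepsilon)\in E_\B$. By (R3),
$(1-\varepsilon)\eta(y,k)+\varepsilon\eta(y,k_1)\in E_\B$, and so $\eta(y,k)\in E_\B$ by
(R2). Now let $\omega\in E_{\A_Y}$ have marginal $p$ on $Y$ and conditional expectations
$\bar k_y$. Each $y\in\supp p$ maximises $\bar k_y$, and
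$\omega\approx\sum_yp(y)\eta(y,\bar k_y)$. So $\omega\in E_\B$ by (R1) and (R3).
\end{proof}

By Lemma~\ref{lem:views} and Theorem~\ref{thm:ce}, a closed diagram of such players
therefore admits every correlated equilibrium of its normal form.

\section{Conclusions and Future Work}

Taking equilibria to be joint distributions of strategies and contexts gives a
symmetric monoidal category that computes the correlated equilibria of finite games.
Both compositions preserve convexity of equilibrium sets, which independent composition
does not. For regular games this makes solvability a compositional property, with an
exact intrinsic description.

The existence theorem needs finite strategy sets, and it would be useful to extend it to
compact strategy spaces and Borel measures. We have shown that (R1) and (R3) are needed
for solvable games to compose, but we do not know whether (R2) is. The link with
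approachability suggests looking for learning procedures that compose along with the
games. Ghani et al.~\cite{GKLN} also ask about evolutionarily stable strategies, which we
have not treated.

\end{document}
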